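\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Rational time-dependent solutions of an alternating service queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the waiting times $W_{n+1}=\max\{0,B_{n+1}-A_n-W_n\}$ of an alternating server, with $0<\p[B>A]<1$. Vlasiou and Zwart gave finite time-dependent formulas for exponential and mixed-Erlang preparation times $B$. We ask how far such formulas extend. If $W_1=0$ and $(B-A)^+$ has a finite mean and no positive atoms, then the mean waiting times have a rational generating function if and only if $(B-A)^+$ has a rational Laplace transform. The assumption on atoms cannot be dropped. We also find sharp lower bounds on the number of geometric terms in the solution. The cycle length and the stationary covariance behave differently. For every non-zero service time there are preparation times with arbitrarily heavy tails that give exactly the cycle-length distribution of the exponential case. There are also inputs with a density and a non-rational transform whose stationary covariance function is a sum of two geometric terms.
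\end{abstract}

\section{Introduction}
A server visits two service points in turn and serves one customer per visit. Customers are always available, but each needs a preparation, which begins when the server leaves that service point. Let $A_n$ and $B_n$ be the service time and the preparation time of the $n$-th customer, and let $W_n$ be the time the server spends waiting for this customer. Then
\begin{equation}\label{rec}
W_{n+1}=\max\{0,X_{n+1}-W_n\},\qquad X_{n+1}=B_{n+1}-A_n,\quad n\ge1.
\end{equation}
The sequences $\{A_n\}$ and $\{B_n\}$ are i.i.d.\ and independent of each other. We write $A$, $B$, $X$ for generic copies, put $\alpha(s)=\e[e^{-sA}]$, and assume throughout that $p=\p[X>0]\in(0,1)$. The cycle length $C$ is the first $n\ge1$ with $W_{n+1}=0$, given that $W_1=0$.

The recursion arises in two-carousel storage systems \cite{park}, and its steady state is studied in \cite{vlasiou,vlasiouadan}. Vlasiou and Zwart \cite{vz} found that its time-dependent behaviour can be very simple. If $B$ is exponential, then the distribution of $W_n$, the distribution of $C$ and the covariance function each involve a single geometric term. In particular,
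\begin{equation}\label{vzcycle}
\p[C>n]=p\,(p/2)^{n-1},\qquad n\ge1.
\end{equation}
If $B$ is mixed-Erlang with $N$ phases, they express these quantities through a Markov chain with $N+1$ states. Boxma, L\"opker, Mandjes and Palmowski \cite[Theorem 5]{blmp} later obtained the time-dependent transform for $B$ with a rational Laplace-Stieltjes transform, in a more general model. These are sufficient conditions for a finite solution. Here we look for necessary conditions, and for the least possible size of the solution.

Call a sequence \emph{elementary} if its generating function is rational, that is, if it eventually satisfies a linear recurrence with constant coefficients. Expectations computed from a finite homogeneous Markov chain are elementary. Say that $X$ has \emph{order} $N$ if
\[
\varphi(s)=\e[e^{-sX};X>0]
\]
is a rational function of degree $N$. A mixed-Erlang $B$ with exactly $N$ phases gives order $N$, whatever $A$ is.

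Our first result, Theorem~\ref{th:converse}, is a converse. If $X^+$ has a finite mean and no positive atoms, and the single sequence $\e[W_n\mid W_1=0]$ is elementary, then $X$ has finite order. No density is assumed. An example with one atom (Theorem~\ref{th:atom}) shows that continuity is needed.

For order $N$, we show that $N+1$ states are necessary outside a discrete set of shifts of the service time (Theorem~\ref{th:lower}). The exceptions can be drastic. For $N\ge3$ the general lower bounds are three geometric terms for the distribution, two for the mean, and one or two for the cycle length, according as $N$ is odd or even. For every $A$ with $\p[A>0]>0$, one mixed-Erlang distribution attains all three bounds (Theorem~\ref{th:erlang}).

The converse fails for the other two quantities in \cite{vz}, again for every such $A$. Formula \eqref{vzcycle} holds exactly for certain preparation times with tails as heavy as one likes (Theorem~\ref{th:heavy}). Thus a record of \emph{when} the server waits cannot distinguish exponential preparation times from some that have infinite mean. Moreover, the stationary covariance function can be a sum of two geometric terms although $X$ has a density and is not of finite order (Theorem~\ref{th:cov}).

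The proofs treat the integral operator of \cite[Section 2.1]{vz} as a Hankel operator. Kronecker's theorem identifies the Hankel operators of finite rank; see \cite{peller}. Multiple singular values are described by Ober \cite{ober}, by Megretskii, Peller and Treil \cite{mpt}, and by G\'erard and Grellier \cite{gg}. G\'erard and Pushnitski \cite{gp} describe Hankel operators with finitely many singular values, whose rank may be infinite. The lemmas of Section~\ref{s:qual} are versions of facts from this theory, with direct proofs. What we add is the exclusion of infinite multiplicities for continuous distributions, which uses a theorem of Taylor \cite{taylor}, and constructions in which the kernel is the distribution of $B-A$.

Section~\ref{s:qual} collects the general properties that we need. Section~\ref{s:nec} proves the converse and the lower bounds, and Section~\ref{s:lindley} contrasts them with Lindley's recursion. The examples are in Section~\ref{s:exact}.

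\section{Some structural properties}\label{s:qual}
In this section we express the quantities of interest through one operator, and describe its spectrum when $X$ has finite order. Functions are defined on $[0,\infty)$. We write $\one$ for the constant function, $e_t(x)=e^{-tx}$, $\ip gh=\int_0^\infty g(x)h(x)\,dx$, and $\hat g(s)=\ip{e_s}g$.

\subsection{An integral operator}
Define
\[
(Tg)(x)=\e[g(X-x);X>x],\qquad u_n=T^n\one .
\]
Then $\ip h{Tg}=\e[(h*g)(X);X>0]$, where $*$ denotes convolution. Hence $T$ is symmetric, respects equality almost everywhere, and has norm at most $p$ on $L^1$, $L^2$ and $L^\infty$. The same formula gives
\begin{equation}\label{divided}
\widehat{Te_t}(s)=\frac{\varphi(t)-\varphi(s)}{s-t},\qquad s>0,\ t\ge0,\ s\ne t.
\end{equation}
Since $T$ is the transition operator of $\{W_n\}$ killed on entering zero, we have $\p[C>n]=u_n(0)$.

Let $F_n$ be the distribution function of $W_n$. From $\p[W_{n+1}>x]=\p[W_n<X_{n+1}-x]$ we get $F_{n+1}=\one-TF_n$ almost everywhere, and everywhere if $X$ has no positive atoms. In the same sense,
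\begin{align}
\p[W_{n+1}\le x\mid W_1=0]&=\sum_{j=0}^n(-1)^ju_j(x),\label{fromzero}\\
\p[W_{n+1}\le x\mid W_1=w]&=\p[W_{n+1}\le x\mid W_1=0]-\bigl((-T)^n\one_{[0,w)}\bigr)(x).\label{fromw}
\end{align}
Suppose for a moment that $W_1$ and $X^+$ have finite variances. Integrating \eqref{fromw} shows that $\e[W_{1+k}\mid W_1=w]$ is a constant plus $(-1)^k\int_0^wu_k(y)\,dy$. Therefore
\begin{equation}\label{covformula}
c(k):=\cov[W_1,W_{1+k}]=(-1)^k\ip z{u_k},\qquad z(y)=\cov[W_1,\one_{\{W_1>y\}}].
\end{equation}

Let $(Jg)(x)=\int_0^xg(y)\,dy$. For $g\in L^1$ we have $(JTg)(x)=\e[(Jg)(X)-(Jg)((X-x)^+);X>0]$, which can be written as
\begin{equation}\label{anti}
JTg+TJg=\ip{u_1}g\,\one .
\end{equation}
This identity lets us pass from the initial condition $W_1=0$ to the whole operator.

\begin{lemma}\label{l:reflect}
If $q$ is a real polynomial and $q(T)\one=0$ almost everywhere, then $q(T)q(-T)=0$ on $L^2$.
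\end{lemma}
\begin{proof}
By \eqref{anti} and induction,
\[
JT^ng=(-T)^nJg+\sum_{j=0}^{n-1}(-1)^j\ip{u_{n-j}}g\,u_j .
\]
Fix $t>0$, take $g=e_t$, and pair both sides with $e_t$. Since $Je_t=(\one-e_t)/t$ and $\ip{e_t}{Jh}=\ip{e_t}h/t$, we obtain for even $n$ that
\[
\frac2t\ip{e_t}{T^ne_t}=\sum_{j=0}^n(-1)^j\hat u_j(t)\hat u_{n-j}(t)=\Lambda\Bigl(\frac{x^{n+1}+y^{n+1}}{x+y}\Bigr).
\]
Here $\Lambda$ is the linear functional on $\mathbb R[x,y]$ with $\Lambda(x^iy^j)=\hat u_i(t)\hat u_j(t)$. By assumption, $\Lambda$ vanishes on all multiples of $q(x)$ and of $q(y)$. The polynomial $Q(x)=q(x)q(-x)$ is even, so $x+y$ divides $Q(x)-Q(y)$. Hence
\begin{align*}
\frac2t\|Q(T)e_t\|_2^2&=\Lambda\Bigl(\frac{xQ(x)^2+yQ(y)^2}{x+y}\Bigr)\\
&=\Lambda\Bigl(Q(y)^2+x\bigl(Q(x)+Q(y)\bigr)\frac{Q(x)-Q(y)}{x+y}\Bigr)=0.
\end{align*}
The functions $e_t$ span a dense subspace of $L^2$, so $Q(T)=0$.
\end{proof}

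\subsection{Inputs of finite order}
Let $X$ have order $N$. On $(0,\infty)$ it then has a density $f(x)=\mathbf ce^{-xM}\mathbf b$, where the real matrix $M$ has the minimal size $N\times N$ and its eigenvalues have positive real parts. The translates of $f$ span the $N$-dimensional space $V=\{\mathbf ce^{-xM}\mathbf v:\mathbf v\in\mathbb R^N\}$.

Since $(Tg)(x)=\int_0^\infty f(x+y)g(y)\,dy$, the range of $T$ lies in $V$, and $Tg=0$ if and only if $g\perp V$. So $T$ is symmetric and invertible on $V$. Denote its eigenvalues there by $\lambda_1,\dots,\lambda_N$, in order of non-increasing modulus, and let $m(\lambda)\ge0$ be the multiplicity of $\lambda$.

\begin{lemma}\label{l:finite}
If $X$ has order $N$, then
\begin{equation}\label{product}
\sum_{n=0}^\infty r^n\p[C>n]=\prod_{j=1}^N\frac{1+r\lambda_j}{1-r\lambda_j}.
\end{equation}
Furthermore,
\begin{enumerate}
\item[(a)] $\lambda_1>0$, and $\lambda_1>|\lambda_j|$ for $j\ge2$;
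\item[(b)] $|m(\lambda)-m(-\lambda)|\le1$ for all $\lambda$;
\item[(c)] if $\phi,\psi\in V$ are eigenfunctions for $\lambda$ and $-\lambda$, then $\ip\one\phi\ip\one\psi=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the coordinates $\mathbf v$, the matrix of $T$ is $Z=\int_0^\infty e^{-yM}\mathbf{bc}\,e^{-yM}dy$, the cross-Gramian of systems theory. It satisfies $MZ+ZM=\mathbf{bc}$, and $u_n(0)=\mathbf cZ^{n-1}M^{-1}\mathbf b$ for $n\ge1$. Thus the left-hand side of \eqref{product} equals
\[
1+r\mathbf c(I-rZ)^{-1}M^{-1}\mathbf b=\frac{\det(I-rZ+rM^{-1}\mathbf{bc})}{\det(I-rZ)}=\frac{\det(I+rM^{-1}ZM)}{\det(I-rZ)},
\]
which is the right-hand side. As $Z$ is diagonalisable, this function has only simple poles. This proves (b).

For (a), note that $f$ is analytic and hence positive almost everywhere. An eigenfunction $\phi$ whose eigenvalue has modulus $\|T\|$ gives equality in $|\ip\phi{T\phi}|\le\ip{|\phi|}{T|\phi|}$. So $\phi$ has constant sign, its eigenvalue is positive, and $|\phi|=T|\phi|/\|T\|>0$. No two such functions are orthogonal.

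For (c), take $g=\phi$ in \eqref{anti} and pair with $\psi$. The result is $0=\lambda\ip\one\phi\ip\one\psi$.
\end{proof}

The function $U(r)$ in \eqref{product} satisfies $U(r)U(-r)=1$. This identity is known for all continuous $X$; see Alsmeyer, Bostan, Raschel and Simon \cite[Theorem 2]{abrs}.

\section{Necessary conditions for an elementary solution}\label{s:nec}
We first determine which continuous inputs have an elementary time-dependent mean. We then bound the size of the solution from below.

\subsection{The time-dependent distribution}
\begin{theorem}\label{th:converse}
Let $W_1=0$ and assume that $X$ has no atoms in $(0,\infty)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $X$ has finite order;
\item[(ii)] $\e[X^+]<\infty$ and the sequence $\e[W_n]$ is elementary;
\item[(iii)] the distribution functions of $W_1,W_2,\dots$ span a finite-dimensional space.
\end{enumerate}
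\end{theorem}

In particular, (ii) and (iii) fail whenever $B$ is continuous and is either bounded, as in the carousel model, or heavy-tailed.

The proof uses two classical results. The first is the Beurling-Lax theorem \cite{lax}. It states that the Laplace transform maps a non-zero closed subspace of the complex space $L^2(0,\infty)$ that is invariant under all right shifts onto $\Theta H^2$. Here $H^2$ is the Hardy space of the right half-plane, and $\Theta$ is inner: it is bounded and analytic there, with boundary values of modulus one almost everywhere.

The second is due to Taylor \cite{taylor}. If a finite complex measure $\nu$ on $\mathbb R$ has an inverse under convolution among such measures, then there are $k\in\mathbb Z$, $c\in\mathbb R$ and a finite complex measure $\xi$ such that
\begin{equation}\label{taylor}
\hat\nu(i\omega)=\Bigl(\frac{1-i\omega}{1+i\omega}\Bigr)^k\exp\bigl(ic\omega+\hat\xi(i\omega)\bigr),\qquad\omega\in\mathbb R,
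\end{equation}
where $\hat\nu(i\omega)=\int e^{-i\omega x}\nu(dx)$.

\begin{proof}[Proof of Theorem \ref{th:converse}]
If $\e[X^+]<\infty$, then $u_1(x)=\p[X>x]$ lies in $L^1\cap L^2$, and \eqref{fromzero} gives
\begin{equation}\label{meandiff}
\e[W_{n+1}]-\e[W_n]=(-1)^{n-1}\ip{u_1}{T^{n-2}u_1},\qquad n\ge2.
\end{equation}
So (i) implies (ii). If (ii) holds, there is a real polynomial $q_0\ne0$ with $\ip{u_1}{T^nq_0(T)u_1}=0$ for all $n\ge0$. Then $\|q_0(T)u_1\|_2^2=0$, and (iii) follows from \eqref{fromzero}. We derive (i) from (iii) in three steps.

\emph{Step 1: the kernel of $T$.} By \eqref{fromzero}, we have $q(T)\one=0$ for some $q\ne0$. By Lemma~\ref{l:reflect}, the self-adjoint operator $T$ has finite spectrum on $L^2$. Zero is in the spectrum, because $\|T\one_{[n,n+1]}\|_2\le\p[X\ge n]\to0$. Thus $\ker T\ne\{0\}$, and the orthogonal projection $\Pi$ onto $\ker T$ is a polynomial in $T$.

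Shifting $g$ to the right by $a$ replaces $(Tg)(x)$ by $(Tg)(x+a)$. So $\ker T$ is invariant under right shifts, and it corresponds to an inner function $\Theta$. Fix $t>0$ with $\Theta(t)\ne0$ and put $h=\Pi e_t$. Since $1/(s+t)$ is the reproducing kernel of $H^2$ at $t$,
\begin{equation}\label{projection}
\hat h(s)=\frac{\overline{\Theta(t)}\,\Theta(s)}{s+t}.
\end{equation}

\emph{Step 2: $\Theta$ is the transform of a measure.} Let $g$ be integrable, continuous and of bounded variation. Then $Tg$ has the same three properties. Indeed, it is an average of the functions $x\mapsto g(X-x)\one_{\{x<X\}}$, whose variations are uniformly bounded. It is continuous by dominated convergence, since $X$ has no positive atoms. It follows that $h$ has these properties too. By \eqref{projection}, $\Theta$ is the Laplace transform of the finite measure
\[
\nu=\bigl(h(0)\delta_0+dh+th(x)\,dx\bigr)\big/\,\overline{\Theta(t)},
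\]
which has no atom outside the origin. In particular, $\Theta$ is continuous up to the imaginary axis and $|\Theta(i\omega)|=1$ for all $\omega$. So the reflected conjugate of $\nu$ is a convolution inverse of $\nu$.

\emph{Step 3: $\Theta$ is rational.} Apply \eqref{taylor}. The map that sends a measure $\xi$ to its discrete part $\xi_d$ is a continuous algebra homomorphism. The first factor in \eqref{taylor} is the transform of a measure with discrete part $(-1)^k\delta_0$. Hence
\[
\nu(\{0\})=(-1)^k\exp\bigl(ic\omega+\hat\xi_d(i\omega)\bigr)\qquad\text{for all }\omega .
\]
The exponent is continuous, so it is constant. As $\hat\xi_d$ is bounded, $c=0$. Now \eqref{taylor} shows that a continuous argument of $\Theta(i\omega)$ is bounded.

By the canonical factorisation, an inner function that is continuous up to the axis is a constant times $e^{-as}$, with $a\ge0$, times a Blaschke product whose zeros have no finite accumulation point. Along the axis, the exponential has argument $-a\omega$, and the argument of each Blaschke factor decreases monotonically by $2\pi$. Thus $a=0$ and there are finitely many zeros. The orthogonal complement of $\Theta H^2$ therefore consists of rational functions. Since $Te_1\perp\ker T$, Equation \eqref{divided} shows that $\varphi$ is rational.
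\end{proof}

\begin{remark}
If $X$ has a density, then in (ii) it suffices that $\e[W_n]$ satisfies a linear recurrence with polynomial coefficients. Indeed, $T$ is then compact, being a norm limit of operators of finite rank. So $\sum_nr^n\ip{u_1}{T^nu_1}$ extends to a meromorphic function, with a pole at $1/\lambda$ for each eigenvalue $\lambda\neq0$ whose eigenspace is not orthogonal to $u_1$. By \eqref{meandiff} this function solves a linear differential equation with polynomial coefficients. Hence it has finitely many poles, and (iii) holds.
\end{remark}

\subsection{The number of geometric terms}
Suppose that a sequence eventually equals $a_0+\sum_{j=1}^da_j\theta_j^n$, with distinct $\theta_j\notin\{0,1\}$ and non-zero $a_1,\dots,a_d$. We call $\theta_1,\dots,\theta_d$ its \emph{modes}. For $X$ of finite order, let $d_W$ be the total number of modes that occur in $\p[W_n\le x\mid W_1=w]$ as $x$ and $w$ vary. Let $d_E$ be the number of modes of $\e[W_n\mid W_1=0]$, and $d_C$ that of $\p[C>n]$.

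\begin{theorem}\label{th:lower}
If $X$ has order $N$, then
\[
d_W\ge\min\{N,3\},\qquad d_E\ge\min\{N,2\},\qquad d_C\ge1,\qquad d_C\equiv N\pmod2.
\]
If $A$ is replaced by $A+a$, then $d_W=d_E=d_C=N$ for all $a\ge0$ outside a set with no finite accumulation point. For these $a$, no homogeneous Markov chain $\{Y_n\}$ with fewer than $N+1$ states admits a function $g$ with $\e[g(Y_n)]=\e[W_n\mid W_1=0]$ for all $n$.
\end{theorem}
\begin{proof}
No eigenfunction is orthogonal to all $\one_{[0,w)}$. So by \eqref{fromzero} and \eqref{fromw}, $d_W$ is the number of distinct eigenvalues. If $N\ge2$ there are at least two, by Lemma~\ref{l:finite}(a). If there are exactly two, then $m(\lambda_2)=N-1$ and $m(-\lambda_2)=0$, so that $N=2$ by Lemma~\ref{l:finite}(b).

By \eqref{meandiff}, $d_E$ counts the eigenvalues whose eigenspaces are not orthogonal to $u_1$. Apply Lemma~\ref{l:reflect} to the polynomial that has these eigenvalues and zero as its roots. We find that $d_E$ is at least the number of distinct moduli $|\lambda_j|$, which is at least $\min\{N,2\}$.

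By \eqref{product} and Lemma~\ref{l:finite}(b), $d_C$ is the number of $\sigma>0$ for which $m(\sigma)+m(-\sigma)$ is odd. One of these is $\lambda_1$, and their number has the parity of $N$.

For the second assertion it now suffices to show that the moduli $|\lambda_j|$ are distinct. The shift leaves $V$ unchanged and replaces $T$ by $T_a$, where $(T_ag)(x)=(Tg)(x+a)$. On $V$ this is a symmetric invertible operator that is analytic in $a\in\mathbb R$. By Rellich's theorem \cite[Chapter II]{kato}, we can choose the eigenvalues $\kappa_j(a)>0$ of $T_a^2$, and corresponding orthonormal eigenfunctions, analytic in $a$. From
\[
\ip h{T_a^2g}=\int_a^\infty(Th)(y)\,(Tg)(y)\,dy
\]
we see that the derivative of $T_a^2$ has rank at most one.

Suppose that $\kappa_i\equiv\kappa_j$ for some $i\ne j$. The compression of this derivative to the span of the two eigenfunctions is then $\kappa_i'(a)$ times the identity, so $\kappa_i'\equiv0$. This is impossible, since $\|T_a\|\le\p[X>a]\to0$. Hence the zeros of each $\kappa_i-\kappa_j$ have no finite accumulation point.

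Finally, the transition matrix of $\{Y_n\}$ must have $1$ and all $N$ modes among its eigenvalues.
\end{proof}

\section{A contrast with Lindley's recursion}\label{s:lindley}
It is argued in \cite{vz} that \eqref{rec} has more explicit solutions than the recursion $W^L_{n+1}=\max\{0,X_{n+1}+W_n^L\}$. The following routine consequence of classical results makes this precise: for Lindley's recursion, no two-sided input has property (ii).

\begin{proposition}
Let $W_1^L=0$, $\e[X^+]<\infty$, $\p[X>0]>0$ and $\p[X<0]>0$. Then $\e[W_n^L]$ is not elementary.
\end{proposition}
\begin{proof}
Let $S_n$ be a sum of $n$ independent copies of $X$. By Spitzer's identity \cite{asmussen}, the increments of the mean are $\ell_n=\e[S_n^+]/n$. If $\e[X]>0$, then $\ell_n=\e[X]+\e[(-S_n)^+]/n$, and we replace $X$ by $-X$. So assume that $\e[X]\le0$, and put $\gamma=\min_{\theta\ge0}\e[e^{\theta X}]\in(0,1]$.

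If $\gamma=1$, then $\ell_n\to0$ by the law of large numbers and uniform integrability. If $\gamma<1$, then $\e[S_n^+]\le\gamma^n/\theta$ for the minimising $\theta$. In both cases $\ell_n=o(\gamma^n)$. On the other hand, the rate function of $X$ is continuous at zero, where it equals $-\log\gamma$. Cram\'er's lower bound for $\p[S_n>\varepsilon n]$, with $\varepsilon\downarrow0$, then gives $\ell_n^{1/n}\to\gamma$. A rational generating function would have a pole on the circle of radius $1/\gamma$, which contradicts $\ell_n=o(\gamma^n)$.
\end{proof}

\section{Exact solutions with few geometric terms}\label{s:exact}
This section shows that the results of Section~\ref{s:nec} are sharp. We treat in turn the distribution of $W_n$, the cycle length and the covariance function.

\subsection{The time-dependent distribution}
Both examples in this subsection rest on finding right-continuous functions $g,h$ and constants $\lambda,\delta\in(0,1)$ such that, almost everywhere,
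\begin{equation}\label{pair}
Tg=\lambda g,\qquad T\one=Th=2\lambda g-\delta\lambda h .
\end{equation}
With $g_*=2g/(1+\delta)$, these relations give $u_n=\lambda^ng_*+(-\delta\lambda)^n(h-g_*)$ for $n\ge1$. By \eqref{fromzero} and right-continuity, for all $n\ge0$ and $x\ge0$,
\begin{equation}\label{twoterm}
\p[W_{n+1}>x\mid W_1=0]=\lambda\,\frac{1-(-\lambda)^n}{1+\lambda}\,g_*(x)-\delta\lambda\,\frac{1-(\delta\lambda)^n}{1-\delta\lambda}\,\bigl(h(x)-g_*(x)\bigr).
\end{equation}

First let $0<a<b$ and $A\equiv a$. Let $B$ have density $2e^{-x}/(2-e^{-b})$ on $(0,b)$, with its remaining mass $e^{-b}/(2-e^{-b})$ at $b$. Put
\[
L=b-a,\quad \delta=e^{-L},\quad\lambda=\frac{e^{-a}}{2-e^{-b}},\quad h=\one_{[0,L)},\quad g=e_1h .
\]
Then $X$ has density $2\lambda e^{-x}$ on $(0,L)$ and mass $\delta\lambda$ at $L$. For $0<x<L$,
\[
(Tg)(x)=2\lambda\int_x^Le^{x-2y}dy+\lambda e^{x-2L}=\lambda e^{-x},\qquad (Th)(x)=(T\one)(x)=2\lambda e^{-x}-\delta\lambda,
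\]
and these functions vanish for $x\ge L$. So \eqref{pair} holds. A bounded $X$ cannot have finite order, and we have proved the following.

\begin{theorem}\label{th:atom}
For these $A$ and $B$, the distribution of $W_{n+1}$ given $W_1=0$ is \eqref{twoterm}. Thus there is an $X$ with a density and a single atom for which (ii) and (iii) of Theorem~\ref{th:converse} hold and (i) fails.
\end{theorem}

In this example $\hat h(s)=(1-e^{-Ls})/s$. The next one replaces $e^{-Ls}$ by a rational inner function. The resulting transform is a truncated geometric series with an adjusted last coefficient, a device familiar from best polynomial approximation; cf.\ Rivlin \cite{rivlin}.

\begin{theorem}\label{th:erlang}
Let $\p[A>0]>0$ and $N\ge3$. There is a mixture $B$ of the Erlang distributions with rate $1$ and $1,\dots,N$ phases, with all weights positive, for which \eqref{twoterm} holds with suitable $g,h,\lambda,\delta$. For this $B$ we have $d_W=3$ and $d_E=2$. If $N$ is even, then $d_C=2$. If $N$ is odd, then $d_C=1$ and \eqref{vzcycle} holds.
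\end{theorem}
\begin{proof}
For $\beta\in(0,1)$ put $\tau=(1-\beta)/(1+\beta)$, $\delta=\beta^N$ and $\Theta(s)=\bigl((1-s)/(1+s)\bigr)^N$. Define
\[
\hat g(s)=\frac{1-\delta\Theta(s)}{s+\tau},\qquad\hat h(s)=\frac{1-\Theta(s)}s,\qquad\varphi_0(s)=\tau\hat g(s)+\frac\delta2\bigl(\Theta(s)-(-1)^N\bigr).
\]
Since $\Theta(-\tau)=1/\delta$ and $\Theta(0)=1$, both $g$ and $h$ lie in $V=\mathrm{span}\{x^ie^{-x}:0\le i<N\}$. In terms of $y=1/(1+s)$,
\[
\varphi_0=(1-\beta)y\sum_{j=0}^{N-1}\beta^j(2y-1)^j+\frac{\beta^N}2\bigl((2y-1)^N-(-1)^N\bigr)=\sum_{i=1}^N\omega_iy^i,
\]
where $\omega_i=(2\beta)^{i-1}(1+O(\beta))$ as $\beta\downarrow0$. Solving the triangular system
\[
\sum_{j=i}^N\pi_j\,\e\Bigl[e^{-A}\frac{A^{j-i}}{(j-i)!}\Bigr]=\omega_i,\qquad i=N,\dots,1,
\]
gives $\pi_i=(2\beta)^{i-1}(1+O(\beta))/\alpha(1)$. Fix $\beta$ so small that all $\pi_i$ are positive, and define $\lambda$ by $2\lambda\sum_i\pi_i=1$. Let $B$ have $i$ phases with probability $2\lambda\pi_i$. Counting the phases that remain at time $A$, we find that $\varphi=2\lambda\varphi_0$.

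Using $\Theta(\tau)=\delta$ and $(s+\tau)\hat g=1-\delta\Theta$, we get
\[
\varphi_0(\tau)-\varphi_0(s)=\tfrac12(s-\tau)\hat g(s),\qquad\varphi_0(0)-\varphi_0(s)=s\hat g(s)-\tfrac\delta2s\hat h(s).
\]
By \eqref{divided}, $Te_\tau=\lambda g$ and $T\one=2\lambda g-\delta\lambda h$. The transforms of $e_\tau-g$ and $\one-h$ vanish to order $N$ at $s=1$. So these two functions are orthogonal to $V$, and $T$ annihilates them. This proves \eqref{pair}, and $\lambda\le p<1$. Hence \eqref{twoterm} holds.

By \eqref{pair}, Lemma~\ref{l:reflect} applies with $q(x)=x(x-\lambda)(x+\delta\lambda)$. Together with Lemma~\ref{l:finite}(a), it shows that $\lambda_1=\lambda$ and that all other eigenvalues equal $\pm\delta\lambda$. So $d_W\le3$ and $d_C\le2$, while $d_E\le2$ by \eqref{twoterm}. Theorem~\ref{th:lower} gives the stated values. For odd $N$ we have $m(\delta\lambda)=m(-\delta\lambda)$. Then \eqref{product} reduces to $(1+r\lambda)/(1-r\lambda)$, which is \eqref{vzcycle} with $p=2\lambda$.
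\end{proof}

For example, $N=3$, $\beta=1/4$ and $A\equiv1/4$ give the weights $(41,2,16)/59$. The eigenvalues are $\lambda=32e^{-1/4}/59$ and $\pm\lambda/64$.

\subsection{The distribution of the cycle length}
By \eqref{product}, a pair of eigenvalues $\pm\sigma$ has no effect on $C$. We now use infinitely many such pairs.

\begin{theorem}\label{th:heavy}
Let $\p[A>0]>0$, and let $G$ be any positive function that decreases to zero. There is a preparation time $B$ with a positive density such that $\p[B>x]/G(x)\to\infty$ as $x\to\infty$ and
\[
\p[C>n]=p\,(p/2)^{n-1},\qquad n\ge1.
\]
Moreover, there is a $\mu>0$ such that, given $W_1=0$, the random set $\{n:W_n=0\}$ has the same distribution as for service time $A$ and exponential preparation times with rate $\mu$.
\end{theorem}

For the proof we need to add eigenvalues without moving the existing ones. Consider a kernel $f(x)=\sum_{i=1}^nw_it_ie^{-t_ix}$ with real weights $w_i$ and distinct rates $t_i>0$. In the basis $e_{t_1},\dots,e_{t_n}$ the corresponding operator has the matrix
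\begin{equation}\label{Z}
Z=\Bigl(\frac{w_it_i}{t_i+t_j}\Bigr)_{i,j=1}^n .
\end{equation}
Let $\chi(y)=\det(yI-Z)$. Call the kernel \emph{regular} if all $w_i\ne0$ and the map from $\mathbf w$ to the $n$ lower coefficients of $\chi$ has an invertible derivative.

\begin{lemma}\label{l:add}
A regular kernel with weights $\mathbf w$ and polynomial $\chi$ extends to a regular kernel with one more rate $t$ in each of the following ways.
\begin{enumerate}
\item[(a)] For any new rate $t>0$ and all small $\sigma>0$, the new polynomial is $(y+\sigma)\chi(y)$. The new weight is negative, and the weights tend to $(\mathbf w,0)$ as $\sigma\downarrow0$.
\item[(b)] For any $\sigma>0$ with $\chi(\sigma)\ne0$ and all small $t>0$, the new polynomial is $(y-\sigma)\chi(y)$. The weights tend to $(\mathbf w,2\sigma)$ as $t\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At the weights $(\mathbf w,0)$ the polynomial is $y\chi(y)$. Its derivatives in the old weights span the polynomials of degree at most $n$ that vanish at zero. By Cauchy's determinant formula, the determinant of \eqref{Z} is the product of the weights times a positive function of the rates. So the derivative in the new weight does not vanish at $y=0$. The inverse function theorem now gives the extension. The new determinant is $-\sigma$ times the old one, so the new weight is negative.

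(b) The enlarged matrix is smooth in $t$ at $t=0$, where its last row is $(0,\dots,0,w_{n+1}/2)$. The polynomial there is $(y-w_{n+1}/2)\chi(y)$. At $w_{n+1}=2\sigma$, its derivatives in the old weights span the polynomials of degree at most $n$ that vanish at $\sigma$. The derivative in $w_{n+1}$ is $-\chi/2$, which does not vanish at $\sigma$. Apply the implicit function theorem with parameter $t$.

In both cases the derivative remains invertible nearby, so the new kernel is regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:heavy}]
To a kernel we associate the function $H(x)=\sum_iv_it_ie^{-t_ix}$, with $v_i=w_i/\alpha(t_i)$. If $H>0$ and $B$ has density $\kappa H$, then $X$ has density $\kappa f$ on $(0,\infty)$.

Start with the single rate $1$ and the weight $\alpha(1)$. This kernel is regular, with root $\sigma_0=\alpha(1)/2$. Put $\tau_0=1$, and perform the following steps in the order $a_1,a_2,b_1,a_3,b_2,a_4,b_3,\dots$
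\begin{itemize}
\item Step $a_k$ uses Lemma~\ref{l:add}(a) to add the rate $1+1/k$ and a root $-\sigma_k$. We choose $\sigma_k<\sigma_{k-1}/2$ so small that the new coefficient has $|v|\le2^{-k-4}$.
\item Step $b_k$ uses Lemma~\ref{l:add}(b) to add the root $\sigma_k$ and a rate $\tau_k<\tau_{k-1}/2$. We choose $\tau_k$ so small that the new weight lies in $[\sigma_k,3\sigma_k]$ and $G(1/\tau_k)\le\sigma_{k+1}/k$. Note that $\sigma_{k+1}$ has already been chosen.
\end{itemize}
We also take the parameter of the $j$-th step so small that each existing weight changes by a factor between $2^{-2^{-j}}$ and $2^{2^{-j}}$. Then every weight converges and stays within a factor of two of its first value.

At every stage, the term of $H$ with rate $1$ is at least $e^{-x}/2$. The negative terms have rates in $(1,2]$, and their total modulus is at most $\sum_k4\cdot2^{-k-4}e^{-x}=e^{-x}/4$. So $H(x)\ge e^{-x}/4$, and this remains true if the terms with rates $\tau_k$ are omitted. Since $\alpha(\tau_k)\ge\alpha(1)$, the coefficients $v_i$ are dominated by a summable sequence, and the functions $H$ converge in $L^1$. Let $B$ have density $\kappa H_\infty$, where $H_\infty$ is the limit. For $1/\tau_k\le x\le1/\tau_{k+1}$,
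\[
\p[B>x]\ge\frac\kappa2\,\sigma_{k+1}e^{-\tau_{k+1}x}\ge\frac{\kappa k}{2e}\,G(x),
\]
which proves the assertion on the tail.

Let $\kappa_k$ normalise $H$ after step $b_k$. The roots at that stage are $\sigma_0,\pm\sigma_1,\dots,\pm\sigma_k,-\sigma_{k+1}$. So the generating function \eqref{product} of that stage is
\[
\frac{1+r\kappa_k\sigma_0}{1-r\kappa_k\sigma_0}\cdot\frac{1-r\kappa_k\sigma_{k+1}}{1+r\kappa_k\sigma_{k+1}} .
\]
The event $\{C>n\}$ involves only $n$ preparation times, so its probability is continuous under $L^1$ convergence of their density. In the limit $\p[C>n]=2(\kappa\sigma_0)^n$ for $n\ge1$, and $n=1$ gives $p=2\kappa\sigma_0$.

Since $B$ has a positive density, $\p[A=0]<p<1$. Hence $\alpha(\mu)=p$ for some $\mu>0$. Exponential preparation times with rate $\mu$ give the same distribution of $C$, by \eqref{vzcycle}. This distribution determines the law of the renewal set $\{n:W_n=0\}$.
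\end{proof}

\subsection{The covariance function}
A pair $\pm\sigma$ does in general contribute to the covariance function. By Lemma~\ref{l:finite}(c), however, one more equation per pair removes this contribution.

\begin{theorem}\label{th:cov}
Let $\p[A>0]>0$. There is a preparation time $B$, with a density and a finite third moment, such that $X$ is not of finite order and the stationary process satisfies
\[
\cov[W_1,W_{1+k}]=K_1(-\lambda_1)^k+K_2(-\lambda_2)^k,\qquad k\ge0,
\]
for some constants $K_1,K_2$ and $\lambda_1>\lambda_2>0$. For the same $B$, Equation \eqref{product} holds with only the two factors for $\lambda_1$ and $\lambda_2$.
\end{theorem}
\begin{proof}
\emph{Step 1: the finite stages.} Consider $f_B(x)=\sum_{i=1}^{2n+2}v_it_ie^{-t_ix}$, with distinct rates $t_i>0$ and $v_1=1-\sum_{i\ge2}v_i$. The parameters are the rates and $v_2,\dots,v_{2n+2}$. This function is a positive density if
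\begin{equation}\label{positive}
t_i>t_1\ \text{ whenever }v_i<0,\qquad\text{and}\qquad\sum_{i:\,v_i<0}|v_i|t_i<v_1t_1 .
\end{equation}
Put $w_i=v_i\alpha(t_i)$ and $V=\mathrm{span}\{e_{t_i}\}$. The stationary waiting time $W$ satisfies
\[
\p[W>x]=\p[X>x+W]=\sum_ia_ie^{-t_ix},\qquad a_i=w_i\,\e[e^{-t_iW}],
\]
with $X$ independent of $W$. The equation $F=\one-TF$ for its distribution function gives $\mathbf a=(I+Z)^{-1}\mathbf w$, with $Z$ as in \eqref{Z}. The function $z$ in \eqref{covformula} is
\begin{equation}\label{z}
z(y)=\sum_ia_i\Bigl(y+\frac1{t_i}-\sum_j\frac{a_j}{t_j}\Bigr)e^{-t_iy}.
\end{equation}
These formulas define $\mathbf a$ and $z$ as smooth functions of all nearby parameters, whether or not $f_B$ stays positive.

For a spectral projection $P$ of $T$ on $V$, put $P\one=\sum_\phi\ip\one\phi\phi$, where $\phi$ runs over an orthonormal basis of the range of $P$. Call $f_B$ \emph{good} if \eqref{positive} holds, all $v_i\ne0$, and the eigenvalues of $Z$ are distinct and can be split into pairs $E_0,\dots,E_n$ with the following property. If $P_j$ is the spectral projection of $E_j$, then the $2n+1$ locally smooth functions of the parameters
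\begin{equation}\label{constraints}
\ip z{\one-P_0\one},\qquad\tr(TP_j),\qquad\ip z{P_j\one}\qquad(1\le j\le n)
\end{equation}
vanish at $f_B$ and have linearly independent differentials there.

Let $f_B$ be good. For $j\ge1$ the pair $E_j$ has the form $\{\sigma,-\sigma\}$. By Lemma~\ref{l:finite}(c), $P_j\one$ lies in a single eigenspace, so $\ip z{T^kP_j\one}=0$ for all $k$. Since $T\one=\sum_jTP_j\one$, Equation \eqref{covformula} yields
\begin{equation}\label{goodcov}
c(k)=(-1)^k\ip z{T^kP_0\one}
\end{equation}
for $k\ge1$. The first equation in \eqref{constraints} extends this to $k=0$. Also, only the factors for $E_0$ remain in \eqref{product}.

\emph{Step 2: an auxiliary function.} Let $\Theta(s)=\prod_i(t_i-s)/(t_i+s)$. For $t\ge0$, let $\psi_t$ be the bounded function with transform $\Theta(s)/(s+t)$. It is orthogonal to $V$, so \eqref{z} gives
\[
R(t):=\ip z{\psi_t}=-\sum_i\frac{a_i\Theta'(t_i)}{t_i+t}.
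\]
This rational function is not identically zero, and it tends to zero at infinity. Since $\one-\psi_0\in V$ and $\psi_0\perp V$, we have $\psi_0=\one-\sum_jP_j\one$. Hence $R(0)=0$ if $f_B$ is good.

For $n=0$ take $t_1=1$ and $t_2=2$. Then
\[
\ip z{\one-P_0\one}=R(0)=\frac{4a_1-a_2}{24},\qquad\frac{a_2}{a_1}=\frac{1/w_1-1/6}{1/w_2+1/6}.
\]
As $v_2$ runs over $(0,1)$, this ratio increases from $0$ to $\infty$ with a positive derivative. Choose $v_2$ so that it equals $4$. The two eigenvalues are positive because the weights are, and they are distinct by Lemma~\ref{l:finite}(a). So this density is good.

\emph{Step 3: adding a pair.} Let $f_B$ be good, and let $t_*$ be the largest zero of $R$ in $[0,\infty)$. The function $R$ has constant sign on $(t_*,\infty)$ and tends to zero at both ends. So for every large $t''$ we have $R'(t'')\ne0$, and $R(t')=R(t'')$ for some $t'\in(t_*,t_*+1)$. Choose such a $t''>\max\{t_1,t_*+1\}$ for which $R(t'')$ differs from every $R(t_i)$. Then $t'$ and $t''$ are distinct new rates.

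Add these rates with coefficients $v'$ and $v''$. At $v'=v''=0$, the operator $T$ on the enlarged space has the old eigenvalues and a double eigenvalue zero. The spectral projection $P_{n+1}$ of this isolated pair is smooth in all parameters nearby. At $v'=v''=0$ its range is spanned by $\psi_{t'}$ and $\psi_{t''}$, and $P_{n+1}\one$ is the old $\psi_0$ minus the new one. So $P_{n+1}\one$ has the transform
\[
\frac{\Theta(s)}s\Bigl(1-\frac{(t'-s)(t''-s)}{(t'+s)(t''+s)}\Bigr)=\frac{2(t'+t'')\Theta(s)}{(s+t')(s+t'')},
\]
and therefore
\[
\ip z{P_{n+1}\one}=\frac{2(t'+t'')}{t''-t'}\bigl(R(t')-R(t'')\bigr).
\]
This expression vanishes at the chosen point and has a non-zero derivative in $t''$ there. The old functions \eqref{constraints} do not depend on $t''$ when $v'=v''=0$. The function $\tr(TP_{n+1})$ vanishes identically when $v'=v''=0$. By first-order perturbation theory, its differential at the chosen point is
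\begin{equation}\label{dtrace}
\alpha(t')\,t'\,\|P_{n+1}e_{t'}\|_2^2\,dv'+\alpha(t'')\,t''\,\|P_{n+1}e_{t''}\|_2^2\,dv'',
\end{equation}
and both coefficients are positive.

It follows that all $2n+3$ functions have independent differentials with respect to the old parameters, $v''$ and $t''$. By the implicit function theorem, they vanish along a smooth curve through the chosen point, parametrised by $v'$. For small $v'>0$ we have $v''<0$, by \eqref{dtrace}, and \eqref{positive} holds. The two new eigenvalues are small, non-zero and opposite. So the new density is good, and it tends to the old one as $v'\downarrow0$.

\emph{Step 4: the limit.} Construct good densities $f_B^{(n)}$ in this way, with operators $T^{(n)}$. Let $\varepsilon_n$ be the least of the following numbers: the moduli of all eigenvalues at stages $0,\dots,n$, the gap between the two eigenvalues at stage $0$, and $1-p$ at stage $0$. Take each step so small that
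\[
\int_0^\infty(1+x^3)\,\bigl|f_B^{(n+1)}(x)-f_B^{(n)}(x)\bigr|\,dx\le2^{-n-3}\varepsilon_n,
\]
and that the eigenvalues in $E_0$ move by at most the same bound. The densities converge to a density $f_B$ with a finite third moment and with $p<1$. The pair $E_0$ converges to some $\lambda_1>\lambda_2>0$. Since $\|T-T^{(n)}\|\le\|f_B-f_B^{(n)}\|_1<\varepsilon_n$, the limiting operator $T$ is injective on the space $V$ of every stage. Thus $T$ has infinite rank, so $p>0$ and $X$ is not of finite order.

The stationary pair $(W_1,W_{1+k})$ is a function of the $X_i$ with $i\le k+1$ that follow the last non-positive $X_i$ with $i\le1$. Their number has a uniformly geometric tail, so the law of the pair converges in total variation. Since $W$ is stochastically smaller than $B$, the third moments are bounded, and $c(k)$ converges as well. By \eqref{goodcov}, the limit satisfies
\[
c(k+2)+(\lambda_1+\lambda_2)\,c(k+1)+\lambda_1\lambda_2\,c(k)=0,\qquad k\ge0.
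\]
This proves the first assertion. The second follows from the convergence of each $\p[C>n]$.
\end{proof}

Two remarks delimit these results.

\begin{remark}
Theorem~\ref{th:converse} needs some restriction on the initial condition, since a stationary start makes $\e[W_n]$ constant for every input. The mean in (ii) also cannot be replaced by $\p[W_n=0]$. This follows from \eqref{fromzero} at $x=0$ and Theorem~\ref{th:heavy}, or Theorem~\ref{th:cov} if a finite mean is required.
\end{remark}

\begin{remark}
We have not shown that two terms are the minimum in Theorem~\ref{th:cov}. We do not know whether, for continuous $X$, a stationary covariance function that is exactly geometric for $k\ge1$ forces $X$ to be exponential on $(0,\infty)$.
\end{remark}

\end{document}
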